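# FedRepair: Federated Linear Prompt Routing with Corruption Costs Governed by Library Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated prompt routers pool evaluator scores across clients, so a distorted score can mislead the whole federation. Uncertainty clipping limits this damage, but its guarantees charge a factor of the feature dimension $d$ per unit of corruption. We show when the library size $K$ can replace this factor. We assume linear utilities, exogenous queries and independent bounded noise, with $N$ clients, $T$ rounds and $Q=NT$ interactions.

Suppose first that $K\le d$ and that corruption is scheduled in advance, with action-uniform total $C$. Our router FedRepair has regret $\widetilde O(\sqrt{dQ}+dN+KC)$ without knowing $C$. Given $C$, its regret is $\widetilde O(\sqrt{dQ}+dN+C+(KdQC)^{1/3})$. Against an attacker that reacts to observed scores under a known budget $C$, we obtain $\widetilde O(\sqrt{dQ}+dN+\min\{dC,\sqrt{KCQ}\})$ for every $K$.

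When $T\ge d\ge3$ and parameters of norm $\sqrt d$ are allowed, the last rate, capped at $Q$, is minimax optimal up to logarithms. The known-budget scheduled rate is optimal up to a further factor $K^{1/6}$. FedRepair is not computationally efficient.

## 1 Introduction

A deployment with a library of soft prompts must choose one prompt for each query. Clients can learn this choice faster by sharing evaluator feedback, but they then share the evaluator's distortions. Anonymous (2026) formalize this problem and propose FedPTR, an optimistic ridge router that clips the influence of each score. Their main theorem gives sublinear trusted-utility regret when the total corruption satisfies $C_{\rm eval}\le\sqrt Q$.

Existing methods leave a tension between statistical efficiency and robustness. Clipped optimism has regret $\widetilde O(d\sqrt Q+dC)$ (He et al., 2022), which is $\widetilde O(d\sqrt Q)$ at the budget above. Layered elimination attains $\widetilde O(\sqrt{dQ})$ under clean feedback (Chu et al., 2011). Exponential weights over a cover of the parameter space pays only $O(C)$ for scheduled corruption, but its clean regret is $\widetilde O(\sqrt{KdQ})$ (Auer et al., 2002).

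Our starting point is that the bias of a clipped estimator has a short description. A small number of discrete *repairs* makes the estimator accurate on all candidate prompts in all but a few rounds. The router cannot compute these repairs, but it can test every possible list of them. The cost of testing depends on $K$ and on the length of the correct list.

We prove three results for linear utilities and bounded scores.

1. **Scheduled corruption.** With exogenous queries, independent noise and $K\le d$, FedRepair keeps the clean rate $\sqrt{dQ}+dN$ and pays $\widetilde O(K)$ per unit of corruption. The budget may be unknown and arbitrarily large. At FedPTR's budget $\sqrt Q$, a suitable tuning replaces $d\sqrt Q$ by $(\sqrt d+(Kd)^{1/3})\sqrt Q$. This is $O(d^{2/3}\sqrt Q)$, and it is $O(\sqrt{dQ})$ when $K\le\sqrt d$.
2. **History-dependent queries.** For $K\le d$, FedRepair has regret $\widetilde O(K^{1/4}\sqrt{dQ}+dN+\sqrt K\,C)$ even if queries and distortions depend on earlier rounds. Again $C$ is unknown.
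3. **Reactive corruption.** With exogenous queries, independent noise and a known budget, we determine the minimax regret against an attacker that sees each score before changing it. The result is tight up to logarithms in $d,K,N,T,C$, provided $T\ge d\ge3$ and parameters of norm $\sqrt d$ are allowed.

## 2 Related Work

**Online learning under corrupted feedback.** Our clipping weights are those of He et al. (2022), which FedPTR also uses. Their $dC$ term matches a lower bound of Bogunovic et al. (2021) when the number of actions is unrestricted. For action-uniform budgets, Wei et al. (2022) adapt to unknown corruption with polynomial dependence on $d$. Liu et al. (2024) obtain a $\sqrt d\,C$ term on a fixed action set. Di and Gu (2026) treat action-aware corruption in adversarial linear bandits. Diluting corruption by random sampling goes back to Lykouris et al. (2018).

**Finite action sets and misspecification.** We use the layered independence argument of Auer (2002) and Chu et al. (2011). Misspecification guarantees for linear bandits carry a factor $\sqrt d$ (Lattimore et al., 2020; Foster et al., 2020; Takemura et al., 2021). For adaptive menus without corruption, Jin (2026) establishes the rate $K^{1/4}\sqrt{dQ}$ when $K\le d$. We associate the idea of aggregating repaired copies of one estimator with that work and do not claim it. Our addition is that clipping makes the number of repairs linear in the corruption.

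**Aggregation and stability.** Turning a mistake bound into an expert class follows Ben-David et al. (2009). Our aggregation rule is a form of defensive forecasting (Vovk, 2007). Against reactive attackers we use tree-based noise (Dwork et al., 2010) and the principle that noise limits the effect of adaptivity (Dwork et al., 2015).

## 3 Threat Model and Objective

**Routing system.** There are $N$ clients, $T$ synchronous rounds and $K\ge2$ prompts. In interaction $s=(t,i)$, client $i$ sees a nonempty prompt set $\mathcal P_s\subseteq[K]$ and query–prompt features $x_{s,a}\in\mathbb R^d$. It chooses $a_s\in\mathcal P_s$ using the server's snapshot from the start of round $t$. After the round, clients upload their features and feedback.

We use the standard linear model for trusted utility, with a known $S\ge1$:
$$\mu_s(a)=x_{s,a}^\top\theta\in[0,1],\qquad \|x_{s,a}\|_2\le1,\qquad \|\theta\|_2\le S .$$
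Each interaction has a vector of base scores $r_s(a)\in[0,1]$ with means $\mu_s(a)+c_s(a)$. Unless stated otherwise, prompt sets and features are fixed in advance, and the score vectors are independent.

**Scheduled corruption.** As in Anonymous (2026), the table $c_s(a)$ is fixed in advance and the router observes $\widetilde r_s=r_s(a_s)$. Write
$$\varepsilon_s=\max_{a\in\mathcal P_s}|c_s(a)|,\qquad C_{\rm eval}=\sum_s\varepsilon_s .$$

**Reactive corruption.** Here $c_s\equiv0$. The attacker knows $\theta$, the past, and the current round's choices and base scores. It reports $\widetilde r_s\in[0,1]$ subject to $\sum_s|\widetilde r_s-r_s(a_s)|\le C$. It cannot see future random draws.

**Objective.** The trusted-utility regret is
$$R_Q=\mathbb E\sum_s\Big(\max_{a\in\mathcal P_s}\mu_s(a)-\mu_s(a_s)\Big).$$
Each summand is nonnegative, so our upper bounds also apply to the unaffected clients. We assume $Q\ge\max\{d,2\}$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(KQS)$.

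## 4 Motivating Observation

Let $V$ be a weighted design matrix, and let $u$ be the contribution of corruption to the weighted score sum. If each observation has weighted uncertainty at most $\alpha$, then $\|u\|_{V^{-1}}\le\alpha C$. Clipped optimism widens every confidence interval to cover this radius.

Suppose instead that we tolerate a bias of $\tau\|x\|_{V^{-1}}$ on each feature $x$. Whenever a feature exceeds this tolerance, one step along it reduces $\|u\|^2_{V^{-1}}$ by at least $\tau^2$. Repairing only at the end gives a bound of $(\alpha C/\tau)^2$ steps.

Repairing between observations gives a better count. Each new feature then has small bias, so a distortion $c$ raises the squared norm by only $O(\alpha\tau|c|)$. The count falls to $O(\alpha C/\tau)$. Lemma 2 proves this for synchronous rounds.

## 5 FedRepair: Routing with Tested Repairs

### 5.1 Layered routing

FedRepair takes a target $B\ge\sqrt{\max\{d,K\}Q}$ for its clean regret. We assume $B\le Q/2$, since otherwise our bounds are trivial. Set
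$$L=\lfloor\log_2(Q/B)\rfloor,\qquad \Delta_\ell=2^{-\ell},\qquad \pi_\ell=\frac{B}{2(L+2)Q\Delta_\ell}\quad(1\le\ell\le L).$$

Every interaction computes nested prompt sets, starting from $\mathcal P_s^1=\mathcal P_s$. Level $\ell$ supplies a forecast $f^\ell_s$ on $\mathcal P_s^\ell$ and keeps
$$\mathcal P_s^{\ell+1}=\{a\in\mathcal P_s^\ell: f_s^\ell(a)\ge\max f_s^\ell-10\Delta_\ell\}.$$

The client then draws a role independently. Level $\ell$ has one *audit* role and $L+1$ *probe* roles $(\ell,j)$, $0\le j\le L$. Each has probability $\pi_\ell$, and these probabilities sum to at most one over all levels. An audit plays uniformly from $\mathcal P^\ell_s$. With the remaining probability, the client plays any prompt in $\mathcal P_s^{L+1}$. A score is used only by the role that collected it. Ties are broken by fixed rules.

### 5.2 Clipped estimators and their repairs

Define
$$\beta=1+\sqrt{\log(2KQ^2)},\qquad \rho_j=2^jB,\qquad \tau_j^2=\frac{\beta^2B\rho_j}{dQ},\qquad \alpha_{\ell,j}=\frac{\Delta_\ell}{2\tau_j}.$$
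Then $\alpha_{\ell,j}\le1\le\beta\le\tau_j$. Fix $(\ell,j)$ and drop these indices.

For $s$ in round $t$, let $x_s$ maximize $\|x_{s,a}\|_{V_t^{-1}}$ over $a\in\mathcal P_s^\ell$, and let $w_s$ be the maximum. A probe plays this prompt with weight $\omega_s=\min\{1,\alpha/w_s\}$. Summing over the $(\ell,j)$ probes before round $t$, put
$$V_t=S^{-2}I+\sum\omega_sx_sx_s^\top,\qquad b_t=\sum\omega_sx_s\widetilde r_s .$$

A *repair* is a triple $(s,a,\sigma)$ with $\sigma=\pm1$. An *expert* $e$ at level $\ell$ consists of an index $j$ and a list of $M\le2Q$ repairs. It keeps an offset $z$, initially zero. After the round $t$ containing $s$, the repair adds
$$\sigma\tau\,x_{s,a}/\|x_{s,a}\|_{V_t^{-1}}$$
to $z$. An unavailable or zero feature adds nothing. In round $t$ the expert forecasts
$$h_{e,s}(a)=\operatorname{clip}_{[0,1]}\big(x_{s,a}^\top V_t^{-1}(b_t-z_t)\big).$$
Its initial weight is $p(e)=(4KQ)^{-(M+1)}$. There are at most $(2KQ)^M$ lists of length $M$, so the initial weights sum to at most one.

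### 5.3 Testing the repairs

Fix a level, and let $W_t(e)$ be its expert weights. With $\psi(y)=(\|y\|_\infty-4\Delta)_+$, choose
$$f_s\in\arg\min_f\sum_eW_t(e)\,\psi(h_{e,s}-f).$$
We take a minimizer with entries in $[0,1]$, which exists because clipping increases no term.

Since $\psi(y)=\max_{\|g\|_1\le1}\{\langle g,y\rangle-4\Delta\|g\|_1\}$, first-order optimality provides vectors $g_{e,s}$ with $\|g_{e,s}\|_1\le1$ and
$$\sum_eW_t(e)g_{e,s}=0,\qquad \langle g_{e,s},h_{e,s}-f_s\rangle=\psi(h_{e,s}-f_s)+4\Delta\|g_{e,s}\|_1. \tag{1}$$

Let $I_s$ indicate an audit at this level, and put
$$\eta=\Big(\frac{4K}{\pi\Delta}+12N\Big)^{-1},\qquad 
\gamma_{e,s}=\eta\Big[\frac{I_s|\mathcal P_s^\ell|}{\pi}g_{e,s}(a_s)\big(\widetilde r_s-f_s(a_s)\big)-\Delta\|g_{e,s}\|_1\Big].$$
After the round, the server sets $W_{t+1}(e)=W_t(e)\prod_{s\text{ in round }t}(1+\gamma_{e,s})$.

### 5.4 Theoretical guarantees

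**Theorem 1 (unknown action-uniform budget).** Let $B\ge\sqrt{\max\{d,K\}Q}$.

(a) Under scheduled corruption with $C_{\rm eval}\le C$, FedRepair satisfies, without knowing $C$,
$$R_Q=\widetilde O\Big(B+dN+C+\sqrt{KdQC/B}\Big).$$

(b) Suppose also that $B\ge K^{1/4}\sqrt{dQ}$. The same bound then holds when each round's prompt sets, features and score distributions depend on the past. These must be chosen before that round's random draws, with conditionally independent score vectors across clients and $C_{\rm eval}\le C$ almost surely.

**Corollary 2.** For $K\le d$, Theorem 1 gives the following bounds.

| Setting | Choice of $B$ | Regret, up to logarithms |
|---|---|---|
| Scheduled, $C$ unknown | $\sqrt{dQ}$ | $\sqrt{dQ}+dN+KC$ |
| Scheduled, $C$ known | $\sqrt{dQ}+(KdQC)^{1/3}$ | $\sqrt{dQ}+dN+C+(KdQC)^{1/3}$ |
| Theorem 1(b), $C$ unknown | $K^{1/4}\sqrt{dQ}$ | $K^{1/4}\sqrt{dQ}+dN+\sqrt K\,C$ |

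The first and third rows use $\sqrt{xy}\le x+y$.

Against a reactive attacker, we either run FedRepair on randomized scores or use the polynomial-time router FedMask of Appendix B.2. The choice depends on the budget.

**Theorem 3 (reactive attacker).** Under reactive corruption with known budget $C$, there is a router with
$$R_Q=\widetilde O\Big(\min\Big\{Q,\ \sqrt{dQ}+dN+\min\{dC,\sqrt{KCQ}\}\Big\}\Big).$$
If $T\ge d\ge3$ and $S\ge\sqrt d$, every router has regret at least a universal constant times this expression on some instance.

The next statement measures the possible loss in Corollary 2. Its proof takes a direct sum of the near-orthogonal instances used by Lattimore et al. (2020).

**Proposition 4.** Let $K\le d$, $T\ge d\ge3$ and $S\ge\sqrt d$. For every router, some scheduled instance with $C_{\rm eval}\le C$ has
$$R_Q=\widetilde\Omega\Big(\min\big\{Q,\ \sqrt{dQ}+dN+C+C^{1/2}(KdQ)^{1/4}\big\}\Big).$$

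Under these conditions, the second row of Corollary 2 is optimal up to logarithms when $C\le\sqrt{dQ}/K$ or $C\ge\sqrt{KdQ}$. Between these values it loses at most a further $K^{1/6}$, because
$$(KdQC)^{1/3}=K^{1/6}\big(\sqrt{dQ}\big)^{1/3}\big(C^{1/2}(KdQ)^{1/4}\big)^{2/3}.$$

The two attackers have different costs at FedPTR's budget. Take $K=2$, $N=1$, $C=\sqrt Q$ and $Q\ge d^4$. The scheduled rate is $\widetilde\Theta(\sqrt{dQ})$, while the reactive rate is $\widetilde\Theta(d\sqrt Q)$.

## 6 Conclusion

For linear routing with exogenous queries and $K\le d$, scheduled corruption can be handled at a dimension-free cost per unit while keeping the optimal clean rate. For reactive corruption with a known budget, Theorem 3 gives matching bounds.

Two limitations remain. We have not closed the $K^{1/6}$ gap for intermediate scheduled budgets. FedRepair also stores exponentially many weights, so it establishes what is statistically possible and is not a practical replacement for FedPTR.

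## Appendix A Analysis of FedRepair

Let $D=d\log(1+QS^2/d)$. The trace–determinant inequality gives $\log(\det V_{T+1}/\det V_1)\le D$ for every estimator. At a fixed level, define the excess errors
$$\delta_{e,s}=(\|h_{e,s}-\mu_s\|_\infty-\Delta)_+,\qquad E_s=(\|f_s-\mu_s\|_\infty-5\Delta)_+ .$$
The norms range over $\mathcal P^\ell_s$, whose features we call *active*. We write $\mathbb E_t$ for expectation given everything determined before the random draws of round $t$.

### A.1 Cumulative uncertainty

**Lemma 1.** For every estimator $(\ell,j)$,
$$\mathbb E\sum_s\min\{1,(2\tau w_s-\Delta)_+\}\le\Big(\frac{8\tau^2}{\pi\Delta}+N\Big)D=\widetilde O(\rho_j+dN).$$

*Proof.* Put $\lambda=4\tau^2/\Delta\ge1$ and $y_s=\min\{\omega_sw_s^2,1/\lambda\}$. If $w_s\le\alpha$, the summand is zero. Otherwise $2\tau w_s=\lambda\omega_sw_s^2$. Thus each summand is at most $\lambda y_s$.

Fix a round and let $Y$ be the sum of $y_s$ over its probes. Roles are independent, so
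$$m:=\mathbb E_tY=\pi\sum_{s\text{ in round }t}y_s\le\frac{\pi N}{\lambda},\qquad \mathbb E_tY^2\le m+m^2 .$$
For $H\succeq0$ we have $\det(I+H)\ge1+\operatorname{tr}H$. If $m>0$, this and Cauchy–Schwarz give
$$\mathbb E_t\log\frac{\det V_{t+1}}{\det V_t}\ge\mathbb E_t\frac{Y}{1+Y}\ge\frac{m^2}{\mathbb E_t[Y(1+Y)]}\ge\frac m{2+m}.$$
The round contributes at most $\lambda m/\pi$. This is at most $2\lambda/\pi+N$ times the left side. Summing over rounds proves the claim. ∎

### A.2 A short repair list exists

Fix $(\ell,j)$ and a realized run. Let $\mathcal K$ be the set of vectors $(n_s)$, indexed by the probes, such that
$$\Big|x^\top V_t^{-1}\sum_{\text{probes before }t}\omega_sx_sn_s\Big|\le(\beta-1)\|x\|_{V_t^{-1}}$$
for every round $t$ and every active feature $x$ of that round. This set is closed, convex and contains zero.

**Lemma 2.** Suppose the probe residuals decompose as
$$\widetilde r_s-\mu_s(a_s)=\xi_s+\xi'_s+n_s,$$
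with $|\xi_s|\le1$, $\sum(\xi'_s)^2\le Q$ and $n\in\mathcal K$. Then some expert $e$ has a list of length
$$M\le\frac{3\alpha\tau\sum|\xi_s|+\sum(\xi'_s)^2}{\tau^2} \tag{2}$$
and satisfies
$$\sum_s\delta_{e,s}\le NM+\sum_s\min\{1,(2\tau w_s-\Delta)_+\}. \tag{3}$$

*Proof.* We build the list while tracking
$$u=\sum\omega_sx_s(\xi_s+\xi_s')-z,\qquad \Phi=\|u\|_{V_t^{-1}}^2,$$
where the sum contains the terms processed so far. Initially $\Phi=0$.

Call an active feature $x$ of round $t$ *violated* if $|x^\top V_t^{-1}u|>\tau\|x\|_{V_t^{-1}}$. Repairing it with the sign of $x^\top V_t^{-1}u$ changes $\Phi$ by
$$-2\tau\frac{|x^\top V_t^{-1}u|}{\|x\|_{V_t^{-1}}}+\tau^2<-\tau^2 .$$

Process round $t$ in three steps.

1. Repair violated features until none remains.
2. For each probe $s$ of the round in turn, add $\omega_sx_s\xi_s$ to $u$ and repeat step 1.
3. Add the round's terms $\omega_sx_s\xi'_s$ to $u$, and replace $V_t$ by $V_{t+1}$.

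Before each addition in step 2, $x_s$ is not violated. Since $\omega_sw_s\le\alpha\le\tau$, the addition raises $\Phi$ by at most
$$2\omega_s|\xi_s|\tau w_s+\omega_s^2w_s^2\xi_s^2\le3\alpha\tau|\xi_s| .$$

For step 3, the variational formula for the dual norm gives
$$\begin{aligned}\Big\|u+\sum\omega_sx_s\xi_s'\Big\|^2_{V_{t+1}^{-1}}
&=\max_v\Big\{2u^\top v-\|v\|^2_{V_t}+\sum\omega_s\big(2\xi_s'x_s^\top v-(x_s^\top v)^2\big)\Big\}\\
&\le\|u\|_{V_t^{-1}}^2+\sum(\xi_s')^2 .\end{aligned}$$
As $\Phi\ge0$, this proves (2). Since $3\alpha\tau\le1$ and $\tau\ge1$, we have $M\le2Q$, so the list defines an expert.

At the start of round $t$,
$$V_t^{-1}(b_t-z_t)-\theta=V_t^{-1}\Big(u+\sum\omega_sx_sn_s-S^{-2}\theta\Big),$$
and $\|S^{-2}\theta\|_{V_t^{-1}}\le1$. If no feature is violated at that moment, every forecast in the round has error at most $(\tau+\beta)w_s\le2\tau w_s$. There are at most $M$ other rounds, each contributing at most $N$. This proves (3). ∎

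**Lemma 3.** Assume scheduled corruption, possibly zero. Condition on all roles, all audit randomness, and the score vectors of all interactions that are not $(\ell,j)$ probes. Then $\mathcal K$ is fixed. The probe noises $n_s=r_s(a_s)-\mu_s(a_s)-c_s(a_s)$ are independent, and $n\in\mathcal K$ with probability at least $1-1/Q$.

*Proof.* By induction on the level, the sets $\mathcal P_s^\ell$ depend only on the roles, audit randomness and scores of lower levels. The probes' choices and weights depend only on these sets and earlier probe features. All of them are therefore fixed by the conditioning.

The noises remain independent and centered, each in an interval of length one. Moreover,
$$\sum\omega_s^2(x^\top V_t^{-1}x_s)^2\le\|x\|^2_{V_t^{-1}}.$$
By Hoeffding's inequality, each constraint fails with probability at most $2e^{-2(\beta-1)^2}$. There are at most $KQ$ constraints. ∎

### A.3 Aggregation

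The next lemma covers both attackers. Put $\Gamma=\mathbb E\sum_s|\widetilde r_s-r_s(a_s)|$.

**Lemma 4.** For any expert $e^*$, possibly depending on the entire run,
$$\mathbb E\sum_sE_s\le5\,\mathbb E\Big[\sum_s\delta_{e^*,s}+C_{\rm eval}+\frac1\eta\log\frac1{p(e^*)}\Big]+\frac{5K\Gamma}{\pi}.$$

*Proof.* Let $\gamma^0_{e,s}$ be $\gamma_{e,s}$ with the base score in place of the reported score. Both have absolute value at most $2\eta K/\pi\le1/2$. Hence
$$|\log(1+\gamma_{e,s})-\log(1+\gamma^0_{e,s})|\le\frac{2\eta K}\pi|\widetilde r_s-r_s(a_s)|. \tag{4}$$
Writing $g=g_{e,s}$ and $\bar\mu_s=\mu_s+c_s$, we have
$$\mathbb E_t\gamma^0_{e,s}=\eta\big(\langle g,\bar\mu_s-f_s\rangle-\Delta\|g\|_1\big),\qquad 
\mathbb E_t(\gamma^0_{e,s})^2\le\frac{4\eta^2K}{\pi}\|g\|_1\le\eta\Delta\|g\|_1 .$$

*The weight of one expert.* Define
$$A_{e,s}=\eta\big(\langle g,\bar\mu_s-f_s\rangle-3\Delta\|g\|_1\big).$$
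Since $1/(1+\gamma)\le1-\gamma+2\gamma^2$ for $\gamma\ge-1/2$, we get $\mathbb E_t[1/(1+\gamma^0_{e,s})]\le e^{-A_{e,s}}$. Clients are conditionally independent within a round. Therefore
$$Z_e=\prod_s\frac{e^{A_{e,s}}}{1+\gamma^0_{e,s}}$$
has expectation at most one for each fixed $e$. By Jensen's inequality,
$$\mathbb E\log\big(p(e^*)Z_{e^*}\big)\le\log\mathbb E\sum_ep(e)Z_e\le0 .$$
Let $\mathcal W_t=\sum_eW_t(e)$. Using $W_{T+1}(e^*)\le\mathcal W_{T+1}$ and (4), we obtain
$$\mathbb E\sum_sA_{e^*,s}\le2\,\mathbb E\log\frac1{p(e^*)}+\mathbb E\log\mathcal W_{T+1}+\frac{2\eta K\Gamma}\pi. \tag{5}$$
By (1) and $\|\bar\mu_s-h_{e,s}\|_\infty\le\Delta+\delta_{e,s}+\varepsilon_s$,
$$A_{e,s}/\eta\ge\psi(h_{e,s}-f_s)-\delta_{e,s}-\varepsilon_s\ge E_s-2\delta_{e,s}-\varepsilon_s. \tag{6}$$

*The total weight.* Fix a round and put $y_e=\sum_s\mathbb E_t\gamma^0_{e,s}$, with sums over that round. Then
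$$|y_e|\le2\eta N\le\tfrac16,\qquad |y_e|\le\eta\sum_s\big(E_s+\varepsilon_s+6\Delta\|g_{e,s}\|_1\big).$$
Conditional independence gives
$$\mathbb E_t\prod_s(1+\gamma_{e,s}^0)\le e^{y_e}\le1+y_e+\frac{|y_e|}6
\le1+\eta\sum_s\langle g_{e,s},\bar\mu_s-f_s\rangle+\frac\eta6\sum_s(E_s+\varepsilon_s).$$
Average this with weights $W_t(e)/\mathcal W_t$. The inner products vanish by (1). Jensen's inequality, (4) and $\mathcal W_1\le1$ now give
$$\mathbb E\log\mathcal W_{T+1}\le\frac\eta6\,\mathbb E\sum_s(E_s+\varepsilon_s)+\frac{2\eta K\Gamma}{\pi}. \tag{7}$$

Combining (5)–(7),
$$\frac56\,\mathbb E\sum_sE_s\le\mathbb E\Big[2\sum_s\delta_{e^*,s}+\frac76C_{\rm eval}+\frac2\eta\log\frac1{p(e^*)}\Big]+\frac{4K\Gamma}\pi .$$
This implies the claim. ∎

### A.4 From forecasts to regret

**Lemma 5.** $R_Q\le20(L+2)B+2\sum_\ell\mathbb E\sum_sE_s^\ell$.

*Proof.* Fix $s$ and let $m_\ell$ be the best utility in $\mathcal P_s^\ell$. If a best prompt is removed at level $\ell$, the forecast maximizer exceeds its forecast by more than $10\Delta_\ell$. Thus $m_{\ell+1}\ge m_\ell-2E_s^\ell$ in all cases. Every survivor has utility at least $m_\ell-20\Delta_\ell-2E_s^\ell$.

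Apart from $2\sum_kE_s^k$, a level-$\ell$ role therefore loses at most $40\Delta_\ell$, which is trivial for $\ell=1$. The remaining role loses at most $20\Delta_L\le40B/Q$. Finally, $Q\sum_\ell(L+2)\pi_\ell\cdot40\Delta_\ell=20LB$. ∎

We now combine the lemmas. Fix $j$. Suppose that at each level Lemma 2 applies outside an event of probability at most $1/Q$. On that event use the empty list, which adds at most one to the expected excess error. If the expected list length is at most $\overline M$ at every level, then Lemmas 1, 2, 4 and 5 give
$$R_Q=\widetilde O\Big(\rho_j+dN+\mathbb EC_{\rm eval}+\Big(\frac{KQ}B+N\Big)(1+\overline M)+\frac{KQ\,\Gamma}{B}\Big). \tag{8}$$

### A.5 Proof of Theorem 1

Here $\Gamma=0$. Let $\rho=B+C+\sqrt{KdQC/B}$. If $\rho>Q$, there is nothing to prove. Otherwise choose $j$ with $\rho/2<\rho_j\le\rho$.

(a) In Lemma 2 take $\xi_s=c_s(a_s)$ and $\xi'_s=0$, and let $n_s$ be the noise. Lemma 3 gives $n\in\mathcal K$ with the required probability. Each interaction is a probe with probability $\pi$, so $\mathbb E\sum|\xi_s|\le\pi C$. Hence
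$$\mathbb EM\le\frac{3\alpha\pi C}\tau=\frac{3\Delta\pi C}{2\tau^2}\le\frac{dC}{\rho_j}.$$
In (8) we have $KQ/B\le B$, $NdC/\rho_j\le2dN$ and $KdQC/(B\rho_j)\le2\rho$. This proves (a).

(b) Take $\xi_s=c_s(a_s)$ and $n=0$, and let $\xi'_s$ be the noise. Roles are drawn after $\varepsilon_s$ is chosen, so again $\mathbb E\sum|\xi_s|\le\pi C$.

Given the past and the current choices, the vector $u$ entering step 3 of Lemma 2 is fixed. The noises are centered and independent. The expected increase of $\Phi$ in that step is therefore at most
$$\sum\omega_s\|x_s\|_{V_{t+1}^{-1}}^2=\operatorname{tr}\big(V_{t+1}^{-1}(V_{t+1}-V_t)\big)\le\log\frac{\det V_{t+1}}{\det V_t}.$$
Thus $\mathbb EM\le dC/\rho_j+D/\tau^2$. Since $\tau^2\ge B^2/(dQ)\ge1$, the additional term in (8) is $\widetilde O(Kd^2Q^2/B^3+dN)$. This is $\widetilde O(B+dN)$ by the assumption on $B$. ∎

## Appendix B Upper Bounds for Reactive Corruption

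We give two routers. Use the first if $C\ge1$ and $\sqrt{KCQ}\le dC$, and the second otherwise. When $C<1$, the term $dC$ is at most $\sqrt{dQ}$. Together they prove the upper bound in Theorem 3.

### B.1 The bound $\widetilde O(\sqrt{dQ}+dN+\sqrt{KCQ})$ for $C\ge1$

After receiving $\widetilde r_s$, draw a fresh uniform $U_s\in[0,1]$ and give FedRepair the bit
$$\mathbf 1\{U_s\le1/4+\widetilde r_s/2\}.$$
Define base bits from $r_s$ using the same $U_s$. Their means $1/4+\mu_s/2$ are linear in the features $(x_{s,a},1)/\sqrt2$, with parameter norm at most $S$. This transformation halves regret and gives $\Gamma\le C/2$. Run FedRepair in dimension $d+1$ with
$$B=\sqrt{(d+1)Q}+\sqrt{KCQ}.$$

Let $P$ and $P_0$ be the laws of the roles, audit randomness and observed bits, with and without the attack. For $r,r'\in[0,1]$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac14+\tfrac{r'}2)\,\|\,\mathrm{Ber}(\tfrac14+\tfrac r2)\big)\le\tfrac43(r'-r)^2 .$$
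Apply this in each round given the past, the choices, the base scores and the reports. Convexity of relative entropy and the chain rule give $\mathrm{KL}(P\|P_0)\le4C/3$.

Fix a level and take $j=0$. Let $H$ be the Euclidean distance from the vector of probe residuals to $\mathcal K$.

We use a standard consequence of Talagrand's convex distance inequality (Talagrand, 1995, Theorem 4.1.1). If $X$ has independent coordinates, each in an interval of length one, and $\mathcal K$ is closed and convex, then
$$\mathbb E\,e^{\operatorname{dist}(X,\mathcal K)^2/4}\le\frac1{\Pr(X\in\mathcal K)} .$$
Under $P_0$, Lemma 3 lets us apply this conditionally, so $\mathbb E_{P_0}e^{H^2/4}\le2$. The Donsker–Varadhan inequality gives
$$\mathbb E_PH^2\le4\,\mathrm{KL}(P\|P_0)+4\log2\le9C .$$

In Lemma 2, let $n$ be the projection of the residual vector onto $\mathcal K$, let $\xi'$ be the remainder, and let $\xi=0$. Since $0\in\mathcal K$, we have $\sum(\xi'_s)^2=H^2\le Q$. Also $\tau_0^2\ge KC/(d+1)$, so we may take $\overline M=9(d+1)/K$. Every term in (8) is now $\widetilde O(B+dN)$. ∎

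### B.2 The bound $\widetilde O(\sqrt{dQ}+dN+dC)$

**The router FedMask.** In this subsection set
$$L=\max\{1,\lceil\log_2\sqrt{Q/d}\rceil\},\qquad J=\lfloor\log_2T\rfloor+1,\qquad \alpha=\frac1{C+1},$$
$$\beta=1+\sqrt{2(J+1)\big(J+\log(2KLQ^3)\big)} .$$
Each level has one matrix $V_t^\ell$, built from its probes as in Section 5.2.

When a dyadic interval $I$ of rounds ends at round $t$, each level releases
$$Y_I^\ell=\sum_{\text{level-}\ell\text{ probes in }I}\omega_sx_s\widetilde r_s+(V^\ell_{t+1})^{1/2}G_I^\ell,$$
where $G^\ell_I$ is a fresh standard Gaussian vector. Let $\widehat b_t^\ell$ be the sum of the at most $J$ releases in the dyadic partition of $[1,t-1]$. Put $\widehat\theta_t^\ell=(V^\ell_t)^{-1}\widehat b^\ell_t$.

A client visits the levels in order. Let $w$ be the largest $(V_t^\ell)^{-1}$-norm among its surviving features.

- If $\beta w>\Delta_\ell$, it plays the maximizer as a level-$\ell$ probe with weight $\min\{1,\alpha/w\}$, and stops.
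- Otherwise it keeps the prompts whose estimated utility is within $2\Delta_\ell$ of the largest, and continues.

After level $L$ it plays any survivor.

**Confidence without an attack.** Let $F$ be the event that
$$|x^\top(\widehat\theta^\ell_t-\theta)|>\beta\|x\|_{(V_t^\ell)^{-1}}$$
for some round $t$, level $\ell$ and feature $x$ of that round.

Each score is used by at most one level. Without an attack, we may therefore give the levels independent copies of the score table without changing the law of the releases. The design of level $\ell$ is then determined by the scores and Gaussians of lower levels.

Given these, the random part of the error is sub-Gaussian with variance proxy $(J+1)\|x\|^2_{(V_t^\ell)^{-1}}$. Regularization contributes at most $\|x\|_{(V_t^\ell)^{-1}}$. A union bound gives $P_0(F)\le e^{-J}Q^{-2}$.

**Confidence under attack.** Fix the attacker's private randomness. Its reports are functions of the base scores so far and of earlier releases. The attack shifts $Y_I^\ell$ by a vector $m_I^\ell$ that is determined before $G_I^\ell$ is drawn.

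Let $C_I^\ell$ be the budget spent on the probes in this release. In the norm given by the inverse covariance of its Gaussian term, $\|m^\ell_I\|\le\alpha C_I^\ell$. There are $J$ interval lengths, so
$$\sum_{I,\ell}\|m_I^\ell\|^2\le J(\alpha C)^2\le J .$$

The likelihood ratio of the base scores and releases is a product of Gaussian shift factors. Its square is a mean-one exponential martingale times $\exp(\sum\|m_I^\ell\|^2)$. Thus $\mathbb E_{P_0}(dP/dP_0)^2\le e^J$, and Cauchy–Schwarz gives $P(F)\le1/Q$.

**Regret.** Outside $F$, the best prompt always survives, and survivors of level $\ell$ have gap at most $4\Delta_\ell$. A level-$\ell$ probe therefore loses at most $8\Delta_\ell$. It also satisfies
$$\omega w^2\ge v_\ell:=\min\{\Delta_\ell^2/\beta^2,\ \alpha\Delta_\ell/\beta\}.$$
A round with $n\le N$ such probes raises the log determinant by at least $\log(1+nv_\ell)\ge nv_\ell/(1+Nv_\ell)$. There are thus at most $D(1/v_\ell+N)$ of them. Hence
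$$R_Q\le1+4\Delta_LQ+8D\sum_\ell\Big(\frac{\beta^2}{\Delta_\ell}+\frac\beta\alpha+N\Delta_\ell\Big)=\widetilde O(\sqrt{dQ}+dC+dN).$$
∎

## Appendix C Lower Bounds

All instances use features $(1,v)/\sqrt2$ with $v\in\mathbb R^{d-1}$ and $\|v\|_2\le1$. The parameter is $\sqrt2(1/2,\vartheta)$ with $\|\vartheta\|_2^2\le d/16$, so its norm is at most $\sqrt d$. Utilities are $1/2+v^\top\vartheta$. Unused interactions offer identical prompts.

### C.1 A block construction

Take $k\ge2$ unit vectors $v_1,\dots,v_k\in\mathbb R^p$ whose pairwise inner products have absolute value at most $\nu\le1/2$. Place copies of them in $n\le(d-1)/p$ orthogonal blocks. Each block is one query, shown $m=\lfloor Q/n\rfloor$ times.

In block $b$, let the parameter be $\Delta v_{j_b}$, where the $j_b$ are independent and uniform and $\Delta\le1/4$. Scheduled corruption resets the mean of every prompt other than $j_b$ to $1/2$. This costs at most $Q\Delta\nu$. Scores are Bernoulli.

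Fix the other blocks, and compare with the instance in which block $b$ has parameter zero. We have $\mathrm{KL}(\mathrm{Ber}(1/2)\|\mathrm{Ber}(1/2+\Delta))\le4\Delta^2$. By Pinsker's and Jensen's inequalities, the expected number of plays of $j_b$, averaged over $j_b$, is at most
$$m/k+m\sqrt{2\Delta^2m/k}.$$
This is at most $3m/4$ if $\Delta\le\frac16\sqrt{kn/Q}$. Every other play loses at least $\Delta/2$, and $nm\ge Q/2$. Taking the largest admissible $\Delta$ gives
$$R_Q=\Omega\big(\min\{Q,\ \sqrt{knQ},\ C/\nu\}\big), \tag{9}$$
where $C/\nu=\infty$ when $\nu=0$.

Three bounds follow from $k=p=2$ and $\nu=0$.

- With $n=\lfloor(d-1)/2\rfloor$, (9) gives $\Omega(\sqrt{dQ})$ without corruption.
- With the same $n$ and $\Delta=1/4$, show block $b$ to all clients in round $b$ only. Each client errs with probability $1/2$, giving $\Omega(dN)$ without corruption.
- With $n=1$ and $\Delta=\min\{C/Q,1/4\}$, reset both means to $1/2$. Feedback is uninformative, giving $\Omega(\min\{C,Q\})$.

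### C.2 Proof of Proposition 4

It remains to obtain $G=C^{1/2}(KdQ)^{1/4}$ for $C>0$. Put $p^*=\sqrt{KdQ}/C$, so that
$$G=C\sqrt{p^*}=\sqrt{KdQ/p^*}.$$
If $p^*\ge d/4$, then $G\le2\sqrt{dQ}$. If $p^*\le16\log K$, then $G\le4C\sqrt{\log K}$. Section C.1 covers both cases.

Otherwise take $p=\lceil p^*\rceil\le d-1$, $k=K$ and $n=\lfloor(d-1)/p\rfloor$. By Hoeffding's inequality and a union bound, $K$ normalized random sign vectors achieve $\nu=2\sqrt{\log K/p}\le1/2$ with positive probability. Then (9) gives $\Omega(\min\{Q,G/\sqrt{\log K}\})$. ∎

### C.3 The lower bound in Theorem 3

Section C.1 supplies $\sqrt{dQ}+dN$. This suffices when $C<1$ or $Q<16$. Reducing $C$ to $Q/16$ changes the claimed rate by at most a constant factor, so assume $1\le C\le Q/16$. We spread the hiding attack of Bogunovic et al. (2021) over several queries.

Let
$$k=\min\{K,d\}-1,\qquad n=\min\Big\{\Big\lfloor\frac{d-1}k\Big\rfloor,\ \Big\lceil\sqrt{Q/(kC)}\Big\rceil\Big\}.$$
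There are $n$ queries, each shown $m=\lfloor Q/n\rfloor$ times. Each has one safe prompt of utility $1/2$ and $k$ risky prompts, and every risky prompt has its own coordinate. Scores are noiseless. In the base instance all risky prompts have utility $1/4$.

Suppose the base regret is below $nkC/8$. Then some risky prompt is played fewer than $C/2$ times in expectation. It is therefore played at most $C$ times with probability at least $1/2$.

Raise its utility to $3/4$, and let the attacker report $1/4$ while its budget lasts. On the event above, the two runs coincide. The regret in the new instance is thus at least $(m-C)/8$.

Our choices give $Q/n\ge\frac12\min\{Q,\sqrt{kCQ}\}\ge2C$, so $m-C\ge Q/(6n)$. They also give $nkC\ge\min\{(d-1)C/2,\sqrt{kCQ}\}$. One of the two instances therefore has regret
$$\Omega\big(\min\{Q,\ dC,\ \sqrt{kCQ}\}\big).$$
If $K\le d$, then $k\ge K/2$. If $K>d$, then $k\ge d/2$ and $\sqrt{dCQ}\ge\min\{Q,dC\}$. In both cases the regret is $\Omega(\min\{Q,dC,\sqrt{KCQ}\})$. ∎
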